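# A Limit of Skewness-Based Criteria in Causal Discovery: Symmetric Noise Can Reverse Every Analytic Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The skewness of the score detects the causal direction in heteroscedastic symmetric noise models (Lin et al., 2025). The criterion vanishes for the effect whenever the noise is symmetric given the cause, which suggests that a suitably nonlinear mechanism could make the location-scale assumption unnecessary. In this work, we show that it cannot. For every nonconstant analytic mechanism and every continuous cause density, we construct a $C^\infty$ joint density that has exactly this mechanism and this cause, and has symmetric noise in both directions. No procedure that relies only on symmetry can orient these models, even with infinite data. We also conduct a case study of nearly Gaussian noise. For every smooth mechanism without critical points on a compact interval, we construct strictly positive reversible densities that are arbitrarily close, with any number of derivatives, to a Gaussian heteroscedastic model outside an event of small probability. With exactly Gaussian noise, only special mechanisms are reversible. The constructions use a Nash–Moser iteration that solves for the anticausal mechanism by inverting an Abel transform.

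## 1 Introduction

The direction of a causal relation between two variables cannot be read from their joint distribution without assumptions. Functional causal models supply such assumptions by restricting how the noise enters. Standard examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2008) and post-nonlinear models (Zhang & Hyvärinen, 2009). A recurring lesson is that nonlinearity helps, because only exceptional mechanisms admit a backward model.

Lin et al. (2025) study the heteroscedastic symmetric noise model (HSNM) $Y=f(X)+\sigma(X)N$, where $N$ is symmetric and independent of $X$. They show that $\partial_y\log p$ has zero third moment, while that of $\partial_x\log p$ is generically nonzero. Their algorithm, `SkewScore`, never extracts $N$, and the first of these two facts needs only the symmetry of $Y$ given $X$. They also exhibit mechanisms and causes, such as a Softplus mechanism with a symmetric unimodal cause, for which the criterion succeeds under every regular homoscedastic symmetric noise.

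This raises the question of how far the guarantee extends. Is there a mechanism, perhaps paired with a suitable cause distribution, for which symmetry of the noise alone determines the direction? We allow any criterion, including other odd test functions and tests of the whole conditional distribution.

In this work, we answer negatively. Theorem 1 takes any mechanism that is smooth with nonzero derivative on an open set of full probability, and any cause density that can be the marginal of a continuous density. It produces a smooth joint density whose two families of conditionals are both symmetric. Thus no condition on such a mechanism and cause can replace a restriction on the shape of the noise.

Furthermore, we conduct a case study to see whether the noise has to be exotic. Theorem 2 gives reversible models with full support, Gaussian tails and nearly Gaussian noise, for mechanisms that may be far from linear. Proposition 3 shows that exactly Gaussian or Student noise permits this only for special mechanisms. Identification by symmetry therefore depends on the exact form of the noise.

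## 2 Related Work

**Heteroscedastic Noise Models.** Identifiability of location-scale models is studied by Khemakhem et al. (2021), Immer et al. (2023), Strobl & Lasko (2023) and Xia et al. (2026). In these works, as in Lin et al. (2025), the standardized noise is independent of the cause. Mesters et al. (2026) weaken independence to mean independence and obtain generic identifiability for linear mechanisms. We weaken it to conditional symmetry and allow nonlinear mechanisms.

**Distributions with Symmetric Conditionals.** Several families are symmetric in both directions. These include elliptical laws, which have linear mechanisms, and symmetric noise models invariant under $x\mapsto-x$, which have even mechanisms. They also include conditionally specified families with finitely many parameters, such as those with normal conditionals (Gelman & Meng, 1991; Arnold et al., 1999). The uniform law on a convex body is another example, but its density is discontinuous. We know of no earlier construction of a smooth density with a freely prescribed monotone mechanism.

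**Integrable Maps and Rigid Rotations.** Symmetry in both directions means invariance under two area-preserving involutions, of the kind studied by McMillan (1971). The classical integrable examples form finite-dimensional families (Suris, 1989). We borrow an idea of Treschev (2013), who tuned the shape of a billiard table, as a formal power series, so that the local dynamics becomes a rigid rotation. Wang & Zhang (2022) applied a Newton scheme to that problem and obtained Gevrey bounds on the series. They identified the step that updates the table as unbounded in analytic norms. In our problem the corresponding step is an Abel inversion, which loses only finitely many derivatives in $C^n$ norms. The iteration itself follows the standard method with quadratic error (Zehnder, 1975; Hamilton, 1982).

## 3 Problem Setup and Preliminaries

**Symbols and notations.** Smooth means $C^\infty$, and $\|\cdot\|_n$ is the $C^n$ norm. Let $D$ be the closed unit disc, with points $z=(\xi,\eta)$ and polar coordinates $(r,\theta)$. We write $z^\perp=(-\eta,\xi)$ and $\{F,G\}=F_\xi G_\eta-F_\eta G_\xi$. The average of $F$ over the circle of radius $r$, viewed as a function of $r$, is $\langle F\rangle$.

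### 3.1 Symmetric Noise Models

**Definition 1.** A continuous density $p$ on $\mathbb R^2$ follows a *symmetric noise model* $X\to Y$ with mechanism $f$ if
$$p(x,2f(x)-y)=p(x,y)\quad\text{for all }x,y.\tag{1}$$
It is *reversible* if, in addition, there is a continuous $g$ with
$$p(2g(y)-x,y)=p(x,y)\quad\text{for all }x,y.\tag{2}$$

Every HSNM satisfies Eq. (1). The definition also lets the shape of the noise vary with $x$. A reversible density is generated by two symmetric noise models with opposite arrows. Any decision rule therefore fails with probability at least $1/2$ on one of them, at every sample size.

### 3.2 Reflections and the Skewness of the Score

Lin et al. (2025) define $\mathit{SkewScore}_x(p)=|\mathbb E\,\psi(\partial_x\log p)|$, and likewise for $y$. Here $\psi(s)=s^3$ or another odd function.

**Fact 1.** *If $p\in C^1$ is reversible, then $\partial_y\log p$ is symmetric about zero given $X$, and $\partial_x\log p$ is symmetric about zero given $Y$. In particular, both SkewScores vanish whenever they are defined.*

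Indeed, the reflection in Eq. (1) preserves the conditional law of $Y$ and changes the sign of $\partial_y\log p$. The same argument applies to Eq. (2).

**Fact 2.** *Let the law of $Z$ be invariant under a reflection $s$. If $u\circ s=u$ and $F+F\circ s=2G(u)$, then $F(Z)$ is symmetric about $G(u(Z))$ given $u(Z)$.*

This holds because replacing $Z$ by $s(Z)$ fixes $u$ and changes the sign of $F-G(u)$.

## 4 Reversible Models with a Prescribed Mechanism and Cause

### 4.1 Non-Identifiability under Symmetric Noise

We begin with the difficulty. A reversible density is constant along the orbits of the composition of the two reflections in Eqs. (1) and (2). A nonlinear area-preserving map typically has resonant and chaotic zones, which obstruct smooth invariants. We have only one function of one variable, $g$, with which to remove all of them. It suffices because we can make every orbit turn at the same nonresonant frequency. This imposes one condition on each invariant curve, and hence one function's worth of conditions in total.

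**Theorem 1.** *Let $p_X$ be a lower semicontinuous probability density on $\mathbb R$. Let $f:\mathbb R\to\mathbb R$ be smooth, with $f'\ne0$, on an open set of full $p_X$-probability. Then there is a reversible density $p\in C^\infty(\mathbb R^2)$ with mechanism $f$ under which $X$ has density $p_X$. The backward mechanism $g$ is smooth. Almost surely, all moments of $Y$ given $X$ are finite, so $\mathbb E[Y\mid X]=f(X)$.*

The proof is given in Appendix C. The hypothesis on $f$ holds for every nonconstant analytic function, monotone or not. The hypothesis on $p_X$ is necessary, since the marginal of a continuous density is lower semicontinuous by Fatou's lemma.

The theorem applies in particular to the Softplus example of Lin et al. (2025, Appendix B). Their genericity result fixes the noise and varies $f$. Theorem 1 shows that once the noise ranges over all conditionally symmetric laws, every nonconstant analytic $f$ is exceptional, for every continuous cause density.

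The noise in Theorem 1 is multimodal and the density has zeros. We make no claim about moments of its score, so Fact 1 should be applied to it with bounded $\psi$. Section 5 gives examples without these features.

### 4.2 Construction

Both theorems come from one existence result. Call $\omega$ *admissible* if $\omega=\pi\sqrt2/m$ for an integer $m\ge5$. Put
$$\ell_1=\xi,\qquad \ell_2=\xi\cos\omega+\eta\sin\omega,\qquad s_1:\theta\mapsto-\theta,\qquad s_2:\theta\mapsto2\omega-\theta,$$
so that $\ell_j\circ s_j=\ell_j$. A *triple* $w=(u_1,u_2,\gamma)$ consists of smooth functions $u_j:D\to[-2,2]$ with $u_j\circ s_j=u_j$, and a smooth function $\gamma$ on $[-2,2]$. Given smooth $P_1,P_2$ on $[-2,2]^2$, set $F_j=P_j(u_1,u_2)$ and
$$E(w)=(E_1,E_2)=\big(F_1+F_1\circ s_1,\ \ F_2+F_2\circ s_2-\gamma(u_2)\big).\tag{3}$$
By Fact 2, a zero of $E$ turns any rotation-invariant random point of $D$ into two conditional symmetries. The first center is prescribed, and the second is the unknown.

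**Proposition 2.** *There is an absolute constant $\kappa>0$ such that, for every sequence $(B_n)$, there are constants $\Lambda_0$ and $(C_n)$ with the following property. Let $\Lambda\ge\Lambda_0$, and let $\omega\ge1/\Lambda$ be admissible. Suppose that $\|P_j\|_n,\|w^0\|_n\le B_n$ for all $n$, and that for $j=1,2$,*
$$\|u_j^0-\ell_j\|_{12}\le\kappa\omega,\qquad \|(\partial_{3-j}P_j)(u^0_1,u^0_2)-1\|_{12}\le\kappa.\tag{4}$$
*If $\|E(w^0)\|_0\le\Lambda^{-20}$, then there is a triple $w$ with $E(w)=0$ and $\|w-w^0\|_n\le C_n\Lambda^{-16}$ for all $n$.*

The proof is given in Appendix B. Theorem 1 uses a fixed angle $\omega$. The next section lets $\omega\to0$.

## 5 Case Study: Nearly Gaussian Noise

We now approximate the Gaussian HSNM
$$Y=f(X)+\varepsilon\sqrt{|f'(X)|}\,N,\qquad N\sim\mathcal N(0,1).\tag{5}$$
Let $q_0$ be the standard Gaussian density on $\mathbb R^2$.

**Theorem 2.** *Let $f$ be smooth with $f'\neq0$ on a compact interval $I$, and let $R>0$. Let $S:I\to[-R-1,R+1]$ be the increasing bijection with $S'\propto\sqrt{|f'|}$. Along a sequence $\varepsilon\to0$, there are reversible densities $p_\varepsilon$ with the following properties.*

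1. *The density $p_\varepsilon$ is smooth and strictly positive on $\mathbb R^2$. It has Gaussian tails, and its score grows at most linearly.*
2. *Both mechanisms are smooth, and the forward mechanism equals $f$ on $I$.*
3. *On the event $X\in I$, the standardized cause and noise*
$$\Big(S(X),\ \frac{Y-f(X)}{\varepsilon\sqrt{|f'(X)|}}\Big)$$
*have a subprobability density $q_\varepsilon$ that satisfies $\|q_\varepsilon-q_0\|_n\le C_n\varepsilon^2$ on the disc of radius $R$, for every $n$. The constants depend only on $n$, $f$, $I$ and $R$.*

The proof is given in Appendix D. The disc in part 3 has probability $1-e^{-R^2/2}-O(\varepsilon^2)$, which can be made as close to one as we wish. On that disc, the model agrees with Eq. (5) up to a relative error $O(\varepsilon^2)$. Yet it is exactly reversible, and its cubic SkewScores are well defined and both zero.

For most mechanisms the error in part 3 cannot be removed. The next result covers the two noise families used in the experiments of Lin et al. (2025). An exponential polynomial is a finite sum of terms $cx^ke^{\zeta x}$ with $c,\zeta\in\mathbb C$.

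**Proposition 3.** *Consider an HSNM with Gaussian or Student noise, smooth $f$, and smooth positive $\sigma$ and $p_X$. If it is reversible, then either $f$ and $p_X$ are even about a common point, or $f$ is a ratio of exponential polynomials.*

For example, let $f$ equal $\log(1+e^x)$ on an interval of probability greater than $1/2$. Strict monotonicity on this interval excludes the first alternative. The second fails because $\log(1+e^x)$ has no meromorphic continuation to $\mathbb C$. So symmetry orients every such model with exactly Gaussian noise, but cannot orient the nearly Gaussian models of Theorem 2.

The examples extend to many variables.

**Corollary 4.** *For every tree with at least two vertices and every $p_\varepsilon$ from Theorem 2, there is a smooth positive joint density whose marginal on each edge is $p_\varepsilon$, up to the order of the two variables, with the following property. For every choice of root, it factorizes along the edges directed away from the root, with symmetric conditionals. Every vertex of degree one has zero SkewScore, even when it is the root.*

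Both results are proved in Appendix E. The rooted orientations of a tree form a Markov equivalence class, so in these examples symmetric noise rules out no member of the class.

## 6 Conclusion

We showed that the location-scale assumption behind the skewness-of-score criterion cannot be exchanged for an assumption on the mechanism and the cause. The obstruction applies to every method based on symmetry alone, and it persists for noise that is nearly Gaussian. These results concern an enlargement of the HSNM class and are consistent with the theorems of Lin et al. (2025).

Theorem 1 prescribes the mechanism on the whole line but allows the density to vanish. Theorem 2 gives a positive density but prescribes the mechanism on a compact interval. Whether both properties can always be obtained together remains open.

## A Supporting Lemmas

We use the following standard estimates on discs, squares and intervals (Hörmander, 1976, Appendix A; Hamilton, 1982, Part II).

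- **Interpolation.** $\|F\|_n\le C\|F\|_k^{1-a}\|F\|_m^{a}$ when $n=(1-a)k+am$ and $0\le a\le1$.
- **Products.** $\|FG\|_n\le C_n(\|F\|_n\|G\|_0+\|F\|_0\|G\|_n)$.
- **Compositions.** $\|F\circ u\|_n\le C_n(\|F\|_n+\|F\|_1\|u\|_n)$ when $\|u\|_1$ is bounded.
- **Inverses.** $\|\Phi^{-1}\|_n\le C_n(1+\|\Phi\|_n)$ for diffeomorphisms $C^1$-close to the identity.
- **Smoothing.** There are linear operators $\mathcal S_t$, $t\ge1$, with $\|\mathcal S_tF\|_n\le C_nt^{n-k}\|F\|_k$ and $\|F-\mathcal S_tF\|_k\le C_nt^{k-n}\|F\|_n$ for $k\le n$.

By symmetrizing, we may assume that $\mathcal S_t$ preserves invariance under a given reflection. We also use a linear extension operator from an interval that is bounded in every $C^n$ norm (Seeley, 1964).

**Lemma 5 (Abel inversion).** *There is $\kappa_0>0$ with the following property. Let $v,\mu\in C^\infty(D)$ be even in $\eta$, with $\|v-\xi\|_8+\|\mu-\xi\|_8\le\kappa_0$. For every $h\in C^\infty(D)$ with $h(0)=0$, there is $b\in C^\infty[-2,2]$ such that $\langle b(v)\mu\rangle=\langle h\rangle$ and*
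$$\|b\|_n\le C_n\big(\|h\|_{n+8}+(\|v\|_{n+8}+\|\mu\|_{n+8})\|h\|_8\big).$$

**Proof.** *Step 1: straightening $v$.* Let $\chi(\xi)=v(\xi,0)$, an increasing function. Evenness gives $|v_\eta|\le|\eta|\,\|v_{\eta\eta}\|_0$, so $\partial_\theta v=\xi v_\eta-\eta v_\xi$ has the sign of $-\eta$. On the circle of radius $r$, the values of $v$ therefore lie between $\chi(-r)$ and $\chi(r)$. Hence $\tau=\chi^{-1}(v)$ is defined and smooth on $D$.

The function $\tau-\xi$ is even in $\eta$ and vanishes at $\eta=0$. Thus
$$\tau=\xi+\eta^2m,\qquad m=\int_0^1(1-a)\,\tau_{\eta\eta}(\xi,a\eta)\,da.$$
The map $\Phi=\big(\tau,\ \eta\sqrt{1-m(\tau+\xi)}\big)$ preserves $r$, commutes with $\eta\mapsto-\eta$, and is $C^1$-close to the identity. It is therefore injective, maps each circle onto itself, and is a diffeomorphism of $D$. Its angular derivative is $\det D\Phi$. Put
$$\tilde\mu=\frac{\mu}{\det D\Phi}\circ\Phi^{-1},\qquad J(\xi,\eta)=\frac12\int_{-1}^1\tilde\mu_\xi(a\xi,\eta)\,da.$$
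Then $J$ is even in both variables, and $\xi J$ is the part of $\tilde\mu$ that is odd in $\xi$. The standard estimates give
$$\|J-1\|_4\le C\kappa_0,\qquad \|J\|_n\le C_n(\|v\|_{n+4}+\|\mu\|_{n+4}).$$

We seek $b$ in the form $b(\chi(t))=G(t)/t$, with $G$ even and $G(0)=0$. Changing variables on each circle turns the equation into
$$\langle G(\xi)J\rangle=\langle h\rangle.\tag{6}$$

*Step 2: a Volterra equation.* With $d\sigma$ the uniform probability measure on the unit sphere in $\mathbb R^3$, define
$$\mathcal AF(r)=r\int F(r\sigma_1,r\sigma_2)\,d\sigma,\qquad -1\le r\le1.$$
For $r>0$ this equals $\int_0^r\langle F\rangle(\rho)\,\rho\,(r^2-\rho^2)^{-1/2}d\rho$. Abel's transform is injective on continuous functions, so Eq. (6) is equivalent to
$$(\mathcal A(GJ))'=G_0,\qquad G_0:=(\mathcal Ah)'.$$
The function $G_0$ is even, $G_0(0)=h(0)=0$, and $\|G_0\|_n\le C_n\|h\|_{n+1}$.

Slicing the sphere by its first coordinate gives, for $r>0$,
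$$\mathcal A(GJ)(r)=\frac1{2\pi}\int_{-r}^rG(t)\int_0^\pi J\big(t,\sqrt{r^2-t^2}\cos\phi\big)\,d\phi\,dt.$$
Differentiate in $r$, integrate by parts in $\phi$, and substitute $t=ra$. The result is $(\mathcal A(GJ))'=G-\mathcal TG$, where
$$\mathcal TG(r)=(1-J(r,0))G(r)-\frac{r^2}{2\pi}\int_{-1}^1\!\int_0^\pi G(ra)\,J_{\eta\eta}\big(ra,r\sqrt{1-a^2}\cos\phi\big)\sin^2\phi\,d\phi\,da.$$
The operator $\mathcal T$ preserves smooth even functions on $[-1,1]$ that vanish at zero.

*Step 3: estimates.* For small $\kappa_0$ we have $\|\mathcal TG\|_0\le\frac12\|G\|_0$. For $n\ge1$, the Leibniz rule and interpolation give
$$\|(\mathcal TG)^{(n)}\|_0\le\tfrac12\|G^{(n)}\|_0+C_n\big(\|G\|_{n-1}+\|J\|_{n+2}\|G\|_0\big).$$
Applying this to the iterates $\mathcal T^kG_0$ and inducting on $n$, we get
$$\sum_{k\ge0}\|\mathcal T^kG_0\|_n\le C_n\big(\|G_0\|_n+\|J\|_{n+2}\|G_0\|_0\big).$$
Thus $G=\sum_k\mathcal T^kG_0$ is a smooth even solution with $G(0)=0$. Division by $t$ costs one derivative. Composing with $\chi^{-1}$ and extending from $\chi([-1,1])$ to $[-2,2]$ gives $b$ and the stated bound. ∎

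We regard vector fields on $D$ as derivations, and they need not be tangent to the boundary. For a reflection $s$, the pullback satisfies $(WF)\circ s=(s^*W)(F\circ s)$. We call $W$ *$s$-odd* if $s^*W=-W$, and *$s$-even* if $s^*W=W$.

**Lemma 6 (Two reflections).** *Let $\omega$ be admissible. Let $V_j$ be smooth $s_j$-odd vector fields with $\langle z^\perp\cdot V_1\rangle=\langle z^\perp\cdot V_2\rangle$. Then there is a smooth vector field $W$ such that $W-s_j^*W=2V_j$ for $j=1,2$, and*
$$\|W\|_n\le C_n\omega^{-1}(\|V_1\|_{n+3}+\|V_2\|_{n+3}).$$

**Proof.** Let $\rho_\phi$ be the rotation by $\phi$. The Fourier components of a vector field $B$ are
$$B_k=\frac1{2\pi}\int_0^{2\pi}e^{-ik\phi}\rho_\phi^*B\,d\phi.$$
Integration by parts gives $\|B_k\|_n\le C_n|k|^{-3}\|B\|_{n+3}$ for $k\neq0$.

A reflection fixes the radial part of a rotation-invariant field and reverses its tangential part. So the zeroth components of $V_1$ and $V_2$ are tangential, and by hypothesis they are equal. Consequently, the field
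$$B=2V_2-V_1+s_2^*V_1$$
is $s_2$-odd and has $B_0=0$.

The operator $T=s_2^*s_1^*$ is pullback by $\rho_{-2\omega}$. Since $\operatorname{dist}(k\sqrt2,\mathbb Z)\ge1/(4|k|)$, we have $|\sin k\omega|\ge\omega/(9|k|)$. Hence
$$U=\sum_{k\ne0}\frac{B_k}{1-e^{-2ik\omega}}$$
satisfies $\|U\|_n\le C_n\omega^{-1}\|B\|_{n+3}$. It is the unique solution of $(1-T)U=B$ with $U_0=0$.

Now $(1-T)s_1^*U=-s_2^*(1-T)U=B$, so uniqueness gives $s_1^*U=U$. It follows that $U-s_2^*U=B$. The field $W=V_1+U$ has the required properties. ∎

## B Proof of Proposition 2

Let $\mathcal B$ be the set of triples with $\|w-w^0\|_{12}\le\Lambda^{-2}$. For large $\Lambda_0$, every $w\in\mathcal B$ satisfies Eq. (4) with $2\kappa$ in place of $\kappa$. The constants $C,C_n$ below may depend on $(B_n)$, but not on $\Lambda$, $\omega$ or the step of the iteration.

**Step 1: the correction.** Fix $w\in\mathcal B$. Reflections reverse orientation, so the vector field $\{u_j,\cdot\}$ is $s_j$-odd. The function
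$$\Delta_j:=\{u_j,F_j-F_j\circ s_j\}=\{u_j,F_j\}+\{u_j,F_j\}\circ s_j$$
is $s_j$-invariant. We have
$$\{u_j,F_j\}=(-1)^{j+1}(\partial_{3-j}P_j)\{u_1,u_2\},\qquad\{\ell_1,\ell_2\}=\sin\omega\ge\omega/2.$$
Define
$$c_j=\frac{(-1)^{j+1}\,2\sin\omega}{\Delta_j},\qquad \mu_j=c_j\,z\cdot\nabla u_j.$$
By Eq. (4), both $\|c_j-1\|_{11}$ and $\|\mu_j-\ell_j\|_{11}$ are at most an absolute multiple of $\kappa$. We fix $\kappa$ so small that $c_1,c_2$ are well defined and Lemma 5 applies to $(u_2,\mu_2)$ in coordinates rotated by $\omega$. Since $\mu_j(0)=0$, the lemma gives $\dot\gamma$ with
$$\langle\dot\gamma(u_2)\mu_2\rangle=\langle E_1\mu_1+E_2\mu_2\rangle.\tag{7}$$

Set
$$V_1=-\frac{E_1}{\Delta_1}\{u_1,\cdot\},\qquad V_2=\frac{\dot\gamma(u_2)-E_2}{\Delta_2}\{u_2,\cdot\}.$$
Each $V_j$ is $s_j$-odd and satisfies $V_ju_j=0$. Because $z^\perp\cdot\{u,\cdot\}=z\cdot\nabla u$, Eq. (7) is exactly the hypothesis of Lemma 6. Let $W$ be the field given by that lemma. Then $W_j=W-V_j$ is $s_j$-even. Our correction is
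$$\dot w=(Wu_1,\ Wu_2,\ \dot\gamma).$$
Its component $Wu_j=W_ju_j$ is $s_j$-invariant, as required.

The variation of $F_j$ in the direction $\dot w$ is $WF_j$, and
$$WF_j+(WF_j)\circ s_j=W_j(F_j+F_j\circ s_j)+V_j(F_j-F_j\circ s_j).$$
The last term equals $-E_1$ for $j=1$, and $\dot\gamma(u_2)-E_2$ for $j=2$. The variation of $\gamma(u_2)$ is $\dot\gamma(u_2)+W_2(\gamma(u_2))$. Therefore
$$E(w)+DE(w)\dot w=(W_1E_1,\ W_2E_2).\tag{8}$$

**Step 2: estimates for one correction.** On $\mathcal B$ we have
$$\|E(w)\|_n\le C_n(1+\|w\|_n),\qquad \|c_j\|_n+\|\mu_j\|_n\le C_n\Lambda(1+\|w\|_{n+1}).$$
The norms of $c_j$ and $\mu_j$ up to order 11 are bounded independently of $\Lambda$. Lemma 5 then gives
$$\|\dot\gamma\|_3\le C\|E(w)\|_{12},\qquad \|\dot\gamma\|_n\le C_n\Lambda(1+\|w\|_{n+9}).$$
Division by $\Delta_j$ costs a factor $\Lambda$. Lemma 6 costs another factor $\Lambda$ and three derivatives. Thus
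$$\|\dot w\|_0+\|W_j\|_0\le C\Lambda^2\|E(w)\|_{12},\qquad \|\dot w\|_n\le C_n\Lambda^3(1+\|w\|_{n+12}).\tag{9}$$
For any $w'\in\mathcal B$, Taylor's formula and Eq. (8) yield
$$\|E(w')\|_0\le C\big(\Lambda^2\|E(w)\|_{12}^2+\|w'-w-\dot w\|_0+\|w'-w\|_1^2\big).\tag{10}$$

**Step 3: the iteration.** Let $t_i=\Lambda^{(3/2)^i}$ and $w^{i+1}=w^i+\mathcal S_{t_i}\dot w^i$. We prove by induction that
$$w^i\in\mathcal B,\qquad\|E(w^i)\|_0\le t_i^{-20}.$$
This holds for $i=0$. Assume it up to step $i$. For $n\ge12$ and $l<i$, Eq. (9) and the smoothing estimate give
$$1+\|w^{l+1}\|_n\le C_nt_l^{15}(1+\|w^l\|_n).$$
We have $\prod_{l<i}t_l\le t_i^2$, and $C_n^i/t_i$ is bounded uniformly in $i$ and in $\Lambda\ge2$. Hence, for all $n$,
$$\|w^i\|_n+\|E(w^i)\|_n\le C_nt_i^{31},\qquad\|\dot w^i\|_n\le C_nt_i^{34}.$$

These exponents do not depend on $n$. Interpolating with a sufficiently high norm gives $\|E(w^i)\|_{12}\le Ct_i^{-19}$. By Eq. (9), $\|\dot w^i\|_0\le Ct_i^{-17}$. A second interpolation gives
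$$\|\dot w^i\|_n\le C_nt_i^{-16}\quad\text{for all }n.\tag{11}$$
The same bound holds at the earlier steps, so $\|w^{i+1}-w^0\|_n\le C_n\Lambda^{-16}$. For large $\Lambda_0$, this puts $w^{i+1}$ in $\mathcal B$.

Moreover, $\|(1-\mathcal S_{t_i})\dot w^i\|_0\le Ct_i^{-16}\|\dot w^i\|_{16}$. Eq. (10) now gives
$$\|E(w^{i+1})\|_0\le Ct_i^{-32}\le t_i^{-30}=t_{i+1}^{-20},$$
again for large $\Lambda_0$. This closes the induction. By Eq. (11), the sequence converges in every $C^n$ to a zero of $E$ with the stated bounds. ∎

## C Proof of Theorem 1

We first build small blocks. We then place them at different heights, so that they may overlap in $x$ while using disjoint parts of the backward mechanism.

**Lemma 7.** *There is an absolute constant $M\ge1$ with the following property. Let $f$ be smooth near $x_0$, with $f'(x_0)\ne0$. For all sufficiently small $\delta>0$, writing $K=(x_0-2\delta,x_0+2\delta)$, there are random variables $X,Y_1,Y_2$ such that:*

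1. *$Y_1+Y_2=2f(X)$.*
2. *Each pair $(X,Y_j)$ has a smooth density with compact support in $K\times f(K)$.*
3. *Given $Y_j$, the variable $X$ is symmetric about a smooth function of $Y_j$.*
4. *The density of $X$ is at most $M/\delta$.*

**Proof.** As $\delta\to0$, the function
$$t\mapsto\frac{f(x_0+\delta t)-f(x_0)}{\delta f'(x_0)}$$
equals the identity up to $O(\delta)$ in every $C^n$ norm on bounded intervals. The same is true of its inverse $\phi$. Fix $\omega=\pi\sqrt2/5$, and put
$$P_j(a_1,a_2)=2\phi\Big(\frac{a_1+a_2}2\Big)-(1+\cos\omega)\,a_j.$$
Since $\ell_{3-j}+\ell_{3-j}\circ s_j=2\ell_j\cos\omega$, the triple $w^0=(\ell_1,\ell_2,0)$ has $\|E(w^0)\|_0=O(\delta)$. Eq. (4) holds for small $\delta$. Proposition 2 with $\Lambda=\delta^{-1/21}$ gives a zero $w$ of $E$, and $w\to w^0$ in every $C^n$.

Fix a random point $Z$ with a smooth rotation-invariant density supported in the interior of $D$. Let $\tilde x=\phi((u_1+u_2)/2)$, and define
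$$X=x_0+\delta\,\tilde x(Z),\qquad Y_j=f(x_0)+\delta f'(x_0)\,u_j(Z).$$
Part 1 follows from the definition of $\phi$. The equation $E_j=0$ says that $\tilde x+\tilde x\circ s_j$ is a smooth function of $u_j$, so Fact 2 gives part 3.

Finally, $(\tilde x,u_j)$ converges in $C^1(D)$ to the invertible linear map $((\ell_1+\ell_2)/2,\ell_j)$. For small $\delta$ it is thus an embedding into $[-3/2,3/2]^2$, with Jacobian bounded away from zero by an absolute constant. This gives parts 2 and 4. ∎

**Proof of Theorem 1.** Up to a countable set, partition the open set in the hypothesis into open intervals $O_1,O_2,\dots$ such that each $f(O_k)$ has length at most one. The function $f$ is strictly monotone on each $O_k$.

*Step 1: decomposing the cause.* Let $\varrho\ge0$ be integrable, lower semicontinuous and zero outside $O_k$. Let $x_0$ be a Lebesgue point with $0<\varrho(x_0)<\infty$. For all small $\delta$, the block of Lemma 7 exists, $K\subset O_k$, and
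$$\varrho\ge\varrho(x_0)/2\ \text{ on }K,\qquad \int_K\varrho\le8\delta\varrho(x_0).$$
Give this block the weight $\delta\varrho(x_0)/(2M)$. Its weighted $X$-density is then at most $\varrho\,\mathbf 1_K$, and its weight is at least $\frac1{16M}\int_K\varrho$.

By Vitali's covering theorem, finitely many disjoint intervals of this kind carry at least half of the mass of $\varrho$. Subtracting their weighted $X$-densities removes at least a fraction $1/(32M)$ of that mass. The remainder is again nonnegative and lower semicontinuous.

Start with $\varrho=p_X\mathbf 1_{O_k}$ and repeat in rounds $n=1,2,\dots$. The weighted $X$-densities from all rounds and all $k$ sum to $p_X$ almost everywhere. The blocks of round $(k,n)$ have disjoint intervals and total weight at most $(1-\frac1{32M})^{n-1}$.

*Step 2: placing the blocks.* Enumerate the pairs $(k,n)$ so that $(k,n)$ has rank at most $(k+n)^2$. In this order, choose $L_{k,n}\ge1$ so that the two intervals $f(O_k)\pm L_{k,n}$ are at distance at least one from all such intervals chosen earlier. They are also at distance at least one from each other. Each earlier pair excludes a set of values of $L_{k,n}$ of length at most 16. We can therefore take $L_{k,n}\le2+16(k+n)^2$.

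To each block of round $(k,n)$, assign the equal mixture of the laws of
$$(X,\ Y_1+L_{k,n})\qquad\text{and}\qquad(X,\ Y_2-L_{k,n}).$$
Let $p$ be the weighted sum of these densities. Within a round, the intervals $f(K)$ are disjoint. Hence the $y$-ranges of all components lie in disjoint compact intervals, and only finitely many of these meet any bounded set. So $p$ is smooth, and its first marginal is $p_X$.

*Step 3: verification.* The reflection $(x,y)\mapsto(x,2f(x)-y)$ exchanges the two components of each block, which proves Eq. (1). Each horizontal line meets at most one component. The centers from part 3 of Lemma 7 can therefore be joined into one smooth function $g$, which proves Eq. (2).

In round $(k,n)$ we have $|Y-f(X)|\le L_{k,n}+1$. These bounds grow polynomially in $n$, while the weights decay geometrically. Thus $\mathbb E\big[|Y-f(X)|^m\,\mathbf 1_{X\in O_k}\big]<\infty$ for all $m$ and $k$, and the conditional moments are almost surely finite. ∎

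## D Proof of Theorem 2

Replacing $Y$ by $-Y$ if necessary, assume $f'>0$. Extend $f$ smoothly to $\mathbb R$ with $\inf f'>0$, and extend $S$ by the rule $S'\propto\sqrt{f'}$. Define the diffeomorphisms
$$\alpha(t)=S^{-1}((R+1)t),\qquad\beta=f\circ\alpha.$$
For some constant $c>0$, they satisfy
$$\beta'=c\sqrt{f'(\alpha)},\qquad \alpha'\beta'=c^2.\tag{12}$$
Let $\omega\to0$ through admissible values, and put $\varepsilon=c\,\omega/(R+1)$. In Steps 1 and 2, the $O(\cdot)$ terms hold in every $C^n$ norm. We take
$$P_1(a_1,a_2)=\frac{\beta(a_2)-\beta(a_1)}{\beta'(a_1)},\qquad P_2(a_1,a_2)=\frac{\alpha(a_1)-\alpha(a_2)}{\alpha'(a_2)}.$$

**Step 1: an approximate solution.** Write $u_1=u$ and $u_2(r,\theta)=v(r,\theta-\omega)$, where $u$ and $v$ are even in $\theta$. Let
$$\mathcal MF(r,\theta)=\tfrac12\big(F(r,\theta+\omega)+F(r,\theta-\omega)\big).$$
The equation $E_1=0$ reads $u=\beta^{-1}(\mathcal M\beta(v))$, and we use it to define $u$. After a rotation by $\omega$, the other error is
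$$E_2=\frac{2\big(\mathcal M\alpha(u)-\alpha(v)\big)}{\alpha'(v)}-\gamma(v).\tag{13}$$

The operator $\mathcal M$ has the Taylor expansion $\sum_n\omega^{2n}\partial_\theta^{2n}/(2n)!$, and $\partial_\theta$ is a smooth vector field on $D$. So the fraction in Eq. (13) expands in positive powers of $\omega^2$. Its coefficients are smooth expressions in $v$ and its $\theta$-derivatives, and they are even in $\theta$. The coefficient of $\omega^2$ is
$$2\partial_\theta^2v+\Big(\frac{\alpha''}{\alpha'}+\frac{\beta''}{\beta'}\Big)(v)\,(\partial_\theta v)^2=2\partial_\theta^2v,$$
by Eq. (12). This cancellation is what allows $f$ to be far from linear.

Substitute
$$v=\xi+\sum_{n=1}^9\omega^{2n}v_n,\qquad\gamma(t)=\omega^2\Big(-2t+\sum_{n=1}^9\omega^{2n}\gamma_n(t)\Big).$$
The coefficient of $\omega^2$ in $E_2$ vanishes because $\partial_\theta^2\xi=-\xi$. For $1\le n\le9$, the coefficient of $\omega^{2n+2}$ is
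$$2(\partial_\theta^2+1)v_n-\gamma_n(\xi)+Q_n,$$
where $Q_n$ is smooth, even in $\theta$, and determined by the earlier terms.

Lemma 5 with $v=\mu=\xi$ gives $\gamma_n$ such that $\langle\xi\gamma_n(\xi)\rangle=\langle\xi Q_n\rangle$. The even function $\gamma_n(\xi)-Q_n$ then has no Fourier modes $k=\pm1$. Dividing each remaining mode by $2(1-k^2)$ gives a smooth even $v_n$ that cancels the coefficient.

We have obtained a triple $w^0$, bounded in every $C^n$, with
$$E(w^0)=O(\omega^{22}),\qquad u_j^0=\ell_j+O(\omega^2),\qquad (\partial_{3-j}P_j)(u_1^0,u_2^0)=1+O(\omega).$$
For small $\omega$, Proposition 2 applies with $\Lambda=1/\omega$. It gives an exact solution with $u,v=\xi+O(\omega^2)$.

**Step 2: a compactly supported density.** Choose $Z$ with a smooth rotation-invariant density supported in the interior of $D$, such that $(R+1)Z$ has density $q_0$ on the disc of radius $R$. Let $x=\alpha(u_1)$ and $y=\beta(u_2)$, as functions on $D$. The equation $E(w)=0$ says that
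$$y+y\circ s_1=2f(x),\qquad x+x\circ s_2=2g(y),\qquad g:=(\alpha+\tfrac12\alpha'\gamma)\circ\beta^{-1}.$$
By Fact 2, the pair $(X,Y)=(x(Z),y(Z))$ is conditionally symmetric in both directions. Moreover,
$$y-f(x)=\tfrac12(y-y\circ s_1)=-\omega\,\partial_\theta\beta(v)+O(\omega^3)=\omega\beta'(\xi)\eta+O(\omega^3).$$
Together with Eq. (12), this gives
$$\Big(S(x),\ \frac{y-f(x)}{\varepsilon\sqrt{f'(x)}}\Big)=(R+1)z+O(\omega^2).$$
For small $\omega$, this map is an embedding of $D$. So $(X,Y)$ has a smooth reversible density $p^\circ$, supported in the interior of $I\times f(I)$. The change-of-variables formula shows that $p^\circ$ satisfies part 3 of the theorem.

**Step 3: full support.** Translate both axes so that $I$ and $f(I)$ lie in $(0,\infty)$. Extend $f|_I$ and $g|_{f(I)}$ to smooth, even, compactly supported functions $\hat f$ and $\hat g$. The density $p^\circ$ satisfies Eqs. (1) and (2) with these extensions. Choose $L\ge1$ so that $[-L,L]$ contains $I$, $f(I)$, and the supports and ranges of $\hat f$ and $\hat g$. Define
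$$H(x,y)=(x-\hat g(y))^2+(y-\hat f(x))^2.$$
Let $\Psi>0$ be smooth, constant on $[0,8L^2]$, and equal to $e^{-t}$ for large $t$.

We claim that $\Psi(H)$ is invariant under $y\mapsto y'=2\hat f(x)-y$. The second term of $H$ is always preserved. For the first term there are three cases.

- If $|x|\ge L$, then $y'=-y$, so $\hat g(y')=\hat g(y)$.
- If $|y-\hat f(x)|\ge2L$, then $|y|,|y'|\ge L$, so $\hat g(y')=\hat g(y)=0$.
- Otherwise, both $H(x,y)$ and $H(x,y')$ lie in $[0,8L^2]$, where $\Psi$ is constant.

The same argument applies to $x\mapsto2\hat g(y)-x$. Therefore
$$p_\varepsilon=(1-\varepsilon^2)\,p^\circ+\varepsilon^2\,\frac{\Psi(H)}{\iint\Psi(H)}$$
is smooth, positive and reversible, with mechanisms $\hat f$ and $\hat g$. Outside a compact set it is proportional to $e^{-H}$. This proves parts 1 and 2.

On $[-L,L]^2$, the added term is a constant no larger than $\varepsilon^2$. This square contains the region considered in part 3. The standardizing map has a constant Jacobian of order $1/\varepsilon$, so the added term changes $q_\varepsilon$ on the disc by a constant $O(\varepsilon^3)$. Hence part 3 still holds. ∎

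## E Proofs of Proposition 3 and Corollary 4

**Proof of Proposition 3.** Put $H=-\log p$ for Gaussian noise, and $H=p^{-2/(\nu+1)}$ for Student noise with $\nu$ degrees of freedom. In both cases
$$H(x,y)=A(x)y^2+B(x)y+C(x),\qquad A>0,\qquad f=-\frac B{2A},$$
and reversibility gives $H(2g(y)-x,y)=H(x,y)$. If $g$ is constant, then $f$ and $p_X$ are even about its value. Suppose that $g$ is not constant.

The function $H(\cdot,y)$ is constant for at most two values of $y$. Otherwise $A,B,C$ would all be constant, and $p$ would not be integrable. Near any other value of $y$, the continuity of $g$ and the implicit function theorem show that $g$ is smooth. So $g'\ne0$ on some interval.

On this interval, differentiate $H(2g(y)-x,y)=H(x,y)$ three times in $y$. The right side gives zero. As $x$ varies, $2g(y)-x$ ranges over $\mathbb R$. Hence, identically on $\mathbb R$, the function
$$8g'(y)^3\big(A'''y^2+B'''y+C'''\big)$$
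is a linear combination of $A,B,C$ and their first two derivatives, with coefficients that depend only on $y$. Take three distinct values of $y$ and invert the Vandermonde matrix. Then $(A,B,C)$ solves a third-order linear system with constant coefficients, so its components are exponential polynomials. ∎

**Proof of Corollary 4.** Label the vertices alternately as type $X$ or type $Y$. Let $p_a$ be the marginal of $p_\varepsilon$ that matches the type of vertex $a$. These marginals are positive, and they are smooth because $p_\varepsilon$ and all its derivatives have Gaussian tails. Writing each edge as $(a,b)$ with $a$ of type $X$, define
$$p(\mathbf x)=\prod_{(a,b)}p_\varepsilon(x_a,x_b)\ \prod_a p_a(x_a)^{1-\deg a}.$$
For any root, this is the marginal density of the root times the conditional density of each other vertex given its parent. Each of these conditionals is symmetric because $p_\varepsilon$ is reversible. At a vertex of degree one, the score component equals the corresponding score component of $p_\varepsilon$ on its only edge. Its skewness vanishes by Fact 1. ∎
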